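# Exact Line Segment Inspection with Limited-Range Drones: Few Segments, Many Drones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $k$ identical drones must inspect $n$ disjoint segments of a line, flying tours of length at most $L$ from a base off the line. Díaz-Báñez, Higes, Kasiuk and Ventura showed that minimizing the makespan is NP-hard for two drones, using instances in which every tour has a segment of its own. We ask whether the problem remains hard when a few long segments are shared among many tours and many drones. It does not. For rational data, we compute the exact optimal makespan, and a plan for any attainable rational deadline, in time $2^{n^{O(1)}}$ times a polynomial in $k$, the minimum number of tours and the input length. The reason is that a shortest plan meeting a deadline uses only two tour lengths, apart from $O(n^3\log n)$ tours. We also prove that the optimal makespan is the largest eigenvalue of a symmetric $k\times k$ matrix over the field generated by the distances from the base to the endpoints. It is expressible by radicals for up to four drones, but not always for five. Finally, if the drones have different ranges, the problem is NP-hard for a single segment.

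## 1 Introduction

Pipelines, power lines and the receiver tubes of solar plants are long straight structures that a drone can seldom inspect on one battery. The work has to be cut into tours from a base station. When several drones are available, the tours must also be shared out so that the last drone finishes early.

For segments on one line, Bereg et al. [4] solved the one-drone problem in polynomial time. Díaz-Báñez, Higes, Kasiuk and Ventura [8] then proved that minimizing the makespan is NP-hard for two drones, and gave approximation algorithms. In their reduction the segments are so far apart that each one is a tour, so the gaps dictate the numbers to be partitioned. A pipeline is quite different. It has few gaps, and the planner chooses the tour lengths, although moving one cut affects two drones at once. This suggests a question: *does the difficulty come from the number of tours and drones, or only from the number of segments?*

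We show that, for identical drones, it comes only from the segments. Let $m$ be the minimum number of tours, and suppose that the data are rational with $\sigma$ bits. We decide any deadline, and compute the optimal makespan exactly, in
$$2^{n^{O(1)}}(m+k+\sigma)^{O(1)}$$
bit operations, without discretizing the segments. Every plan lists at least $m$ tours, and the running times in [4, 8] also depend on $m$. The hard instances of [8] have $k=2$ and $m=n$, so a superpolynomial factor in $n$ is to be expected. To our knowledge, no polynomial exact algorithm was known for several recharging drones, even on one segment.

An exact algorithm also needs to know what kind of number the optimum is. A plan may contain many cuts linked by nonlinear equations. Nevertheless, the optimum turns out to be an eigenvalue of a symmetric matrix with one row per drone.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithm for deadlines, and Section 5 determines the optimal makespan. Section 6 shows that equal ranges are essential, and Section 7 lists open questions.

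## 2 Related Work

Arc routing with drones that may enter and leave a line anywhere was studied by Campbell et al. [5, 6], who replace each line by finitely many points. The reference solutions in [8] are also obtained by discretization, through an integer program. The exact algorithms of [4] minimize the number of tours or their total length. Erzin and Shadrina [9] cover one segment from several depots under three objectives, including the longest route. Each of their drones flies once, so tours need not be grouped.

We use several established tools. The algorithm combines convex integer programming [12], the mixed-integer Helly theorem [1] and Clarkson's reweighting method [7]. The eigenvalue argument is an edge-labelled form of the Collatz–Wielandt principle, similar to the one of Lu and Man [14]. The use of Galois groups for geometric optima follows Bajaj [2]. Ordering unequal ranges along a segment is an extremal problem for continuants, of a kind studied for integer entries by Ramharter [15]. Its hardness resembles that of completion time variance [13], where good orders are V-shaped and the difficulty lies in choosing a side for each item.

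## 3 Problem Statement

Let $\alpha$ be a set of $n$ disjoint closed segments of positive length on the $x$-axis. The base $B$ lies off the axis and projects onto the origin $O$. A *tour* $t$ goes from $B$ to the axis, follows it, and returns to $B$. Its length $\ell(t)$ may not exceed $L$. We assume that all points of $\alpha$ are at distance less than $L/2$ from $B$, since otherwise no finite set of tours covers $\alpha$.

A *plan* gives each of the $k$ drones a finite set of tours, so that together they cover $\alpha$. The *load* of a drone is the total length of its tours. A plan *meets the deadline* $T$ if all loads are at most $T$.

**Problem 3.1** ($k$-Min-Makespan [8]). *Find the least deadline, $\mathrm{OPT}$, that some plan meets.*

Inputs are rational, with $\sigma$ bits in total. We put $\mu=m+k$, and *polynomial* means polynomial in $\sigma+\mu$. The greedy algorithm of [4] finds a cover with $m$ tours in polynomial time.

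Scale so that $d(B,O)=1$; then $L>2$. We name the point $x$ of the axis by
$$u=x+\sqrt{x^2+1}>0 .$$
This coordinate increases with $x$, and $1/u=\sqrt{x^2+1}-x$. Thus $O$ is the point $1$, and reflection in $O$ is $u\mapsto 1/u$. The tour covering $[u,v]$ has length
$$\ell([u,v])=v+\frac1u. \tag{1}$$
Every tour through $u$ has length at least $g(u)=u+1/u$.

Put $\varphi_\beta(u)=\beta-1/u$ and $\Phi_\beta(u)=\max\{u,\varphi_\beta(u)\}$. The map $\Phi_\beta$ advances as far as a tour of length at most $\beta$ allows, and it is nondecreasing in $u$ and in $\beta$. So, if consecutive tours of lengths at most $\beta_1,\dots,\beta_r$ lead from $u$ to $v$, then $\Phi_{\beta_r}\circ\dots\circ\Phi_{\beta_1}(u)\ge v$.

If $g(u)\le\beta$, then $\varphi_\beta(u)\ge u$ and $g(\varphi_\beta(u))\le\beta$. In that case induction gives
$$\Phi_\beta^r(u)=\varphi_\beta^r(u)=\frac{\pi_ru-\pi_{r-1}}{\pi_{r-1}u-\pi_{r-2}},\tag{2}$$
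with positive numerator and denominator, where $\pi_{-2}=-1$, $\pi_{-1}=0$ and $\pi_r=\beta\pi_{r-1}-\pi_{r-2}$.

A plan is *economical* for $T$ if it has minimum total length among the plans that meet $T$. Tours have length at least $2$, so these plans have boundedly many tours. By compactness, $\mathrm{OPT}$ is attained and economical plans exist for every $T\ge\mathrm{OPT}$.

The *blocks* of a plan are the connected components of the part of the axis that it covers. A plan is *tidy* if its tours cover nondegenerate intervals with disjoint interiors, and every block begins and ends at endpoints of segments.

**Lemma 3.2.** *An economical plan is tidy, and each of its drones with $j\ge1$ tours has load greater than $(j-1)L$.*

*Proof.* If the plan were not tidy, some tour could be trimmed or deleted. Let $[u_1,v_1],\dots,[u_j,v_j]$ be the tours of one drone, from left to right. If $v_{i+1}+1/u_i\le L$, replacing two tours by $[u_i,v_{i+1}]$ would save $v_i+1/u_{i+1}$. Hence the load is
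$$v_1+\frac1{u_j}+\sum_{i<j}\Big(v_{i+1}+\frac1{u_i}\Big)>(j-1)L. \qquad\square$$

**Proposition 3.3.** $(\lceil m/k\rceil-1)L<\mathrm{OPT}\le\lceil m/k\rceil L$.

*Proof.* In an economical plan for $\mathrm{OPT}$, some drone has at least $\lceil m/k\rceil$ tours. For the upper bound, distribute $m$ tours evenly. $\square$

**Remark 1.** Taking $k=1$ shows that every cover of minimum total length has exactly $m$ tours.

## 4 Fixed-Parameter Tractability

Write the deadline as $T=qL+s$, with $q$ an integer and $0<s\le L$, and put $D=L-s$. The *deficit* of a tour $t$ is $L-\ell(t)$. A tour is *full* if its deficit is zero, and *partial* otherwise. A drone is *tight* if its load is $T$. By Lemma 3.2, every drone of an economical plan has at most $q+1$ tours. A tight drone has exactly $q+1$, and their deficits add up to $D$.

We divide a tidy plan into *chains*. If $O$ is interior to a block, choose a tour containing $O$ and call it the *central tour*. The remaining tours of that block form two *central chains*, one on each side and possibly empty. Every other block is one chain. There are at most $n+1$ chains.

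Chains to the left of $O$ are described by their mirror images. Thus every chain covers an interval $[a,b]$ with $a\ge1$, and its tours are ordered away from $O$.

### 4.1 Convex integer programming

We use three known results. In (B) and (C), the input consists of $r$ polynomials of bounded degree with integer coefficients of at most $l$ bits.

* **(A)** [1] If finitely many convex sets have no common point in $\mathbb Z^d\times\mathbb R^e$, then the same holds for some subfamily of at most $(e+1)2^d$ sets.
* **(B)** [12] Let a convex subset of $\mathbb R^d$ be defined by a formula in these polynomials with $e$ existentially quantified real variables. One can find an integer point in it, or report that there is none, in time $l^{O(1)}(2r)^{(d+e)^{O(1)}}$.
* **(C)** [3] For a system of equations and inequalities in $e$ real variables, one can find an algebraic solution, or report that there is none, in time $l^{O(1)}(2r)^{O(e)}$.

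### 4.2 The construction

By Proposition 3.3, the only deadlines left to decide have $q=\lceil m/k\rceil-1$ and $s<L$. We assume this in the algorithm, so $D>0$ and $k(q+1)\le\mu$.

We look for plans in which chain $c$ consists of $j_c$ tours of length at most $s$, then $p_c$ tours of unknown lengths, and then $f_c$ tours of length at most $L$. Put
$$N=n+2,\qquad P=N^3\lceil\log_2N\rceil .$$

For an interval $[a,b]$ with $1\le a<b$, let $\nu_\beta$ be the least number of tours of length at most $\beta$ that cover it, possibly $\infty$. Call an integer $M$ *admissible* if
$$|M-\nu_L|\le P+2\quad\text{or}\quad|M-\nu_s|\le P+2 .$$
For $M\ge\nu_L$, let $f^*(M)$ be the least $f\ge0$ with $\Phi_L^f(\Phi_s^{M-f}(a))\ge b$. Let $\mathcal F(a,b)$ consist of $0$ and the nonnegative numbers $f^*(M)-i$, where $0\le i\le P$ and $M\in[\nu_L,\mu]$ is admissible. This set has $O(P^2)$ elements. It is computable in polynomial time, since $\nu_s$ matters only when it is at most $\mu+P+2$.

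A *pattern* is the result of the following choices.

* *Step 1:* Decide which gaps between consecutive segments lie inside blocks. This determines the chains and their intervals $[a_c,b_c]$, except that $a_c$ is unknown for the two central chains. The length of the central tour is the sum of these two unknowns.
* *Step 2:* Choose the numbers $p_c$, with $\sum p_c\le P$. These tours and the central tour are called *free*. Choose disjoint nonempty *groups* $G_1,\dots,G_w$ of free tours, each of size at most $q+1$.
* *Step 3:* Choose the numbers $f_c\in\{0,\dots,\mu\}$, with $f_c\in\mathcal F(a_c,b_c)$ for all noncentral chains except at most two.
* *Step 4:* Choose $j_c\in\{0,\dots,\mu\}$ for the central chains.

There are $2^{n^{O(1)}}\mu^6$ patterns.

The *program* of a pattern has an integer unknown $j_c\in[0,\mu]$ for each noncentral chain. Its real unknowns are the cuts $z_{c,0},\dots,z_{c,p_c}$ that delimit the free tours, and the two central values $a_c\ge1$. Let $J=\sum j_c$, and let $Y$ be the number of free tours plus $\sum f_c$. The constraints are
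$$a_c\le z_{c,0}\le\dots\le z_{c,p_c}\le b_c,\tag{3}$$
$$z_{c,0}\le\Phi_s^{j_c}(a_c),\tag{4}$$
$$\Phi_L^{f_c}(z_{c,p_c})\ge b_c,\tag{5}$$
$$\ell(t)\le L\ \text{ for free } t,\qquad \sum_{t\in G_i}\ell(t)\le|G_i|L-D\ \text{ for } 1\le i\le w,\tag{6}$$
$$J+Y\le k(q+1),\qquad Y\le kq+w.\tag{7}$$
For a central chain with $j_c\ge1$ we also require $g(a_c)\le s$.

**Lemma 4.1.** *A solution of the program yields a plan that meets $T$.*

*Proof.* By (3)–(6), $\alpha$ is covered by $J$ tours of length at most $s$ and $Y$ further tours of length at most $L$. Here unused steps count as empty tours of length $0$. Regard each of the first $J$ tours as a group by itself. We then have $w+J$ disjoint groups, each with total deficit at least $D$.

Give $\min\{k,w+J\}$ of these groups to distinct drones. Allow those drones $q+1$ tours in all, and allow the other drones $q$ tours. By (7), the $kq+\min\{k,w+J\}$ places suffice for all tours. No load exceeds $(q+1)L-D=T$. $\square$

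**Lemma 4.2.** *The program of a pattern can be solved in time $2^{n^{O(1)}}(\sigma+\mu)^{O(1)}$.*

*Proof.* We first check convexity. Constraint (5) is linear by (2), and (6) is convex by (1). For a central chain, $j_c$ is fixed and (4) is convex, because $\varphi_s$ is increasing and concave and maps the interval $\{a\ge1:g(a)\le s\}$ into itself. By (2), this constraint has degree at most two.

For a noncentral chain, put $U(i)=\Phi_s^i(a_c)$. The increments $\Delta_i=U(i+1)-U(i)=\max\{0,s-g(U(i))\}$ are nonincreasing. For integer $j_c\in[0,\mu]$, constraint (4) is therefore equivalent to the list of linear inequalities
$$z_{c,0}\le h_i(j_c):=U(i)+(j_c-i)\Delta_i,\qquad 0\le i<\mu.\tag{8}$$
Since $h_{i+1}(j)-h_i(j)=(j-i-1)(\Delta_{i+1}-\Delta_i)$, the sequence $h_i(j)$ is first nonincreasing and then nondecreasing in $i$.

So the program is convex, with $d\le n$ integer unknowns and $e=O(P)$ real ones. Each known value $a_c$ or $b_c$ is the positive root of $u^2-2xu-1$ for a rational $x$, and we introduce it as a quantified variable. We do the same with the reciprocals in (6). Each $U(i)$ is a rational linear expression in $a_c$. All polynomials then have bounded degree and coefficients of polynomial length.

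If $d=0$, apply (C). Otherwise the lists (8) are too long for a direct use of (B), and we use reweighting. Let $\eta=(e+1)2^d$, give weight $1$ to every inequality (8), and repeat the following round.

1. In each list, select at most $2\eta$ inequalities so that every interval of unselected ones carries at most a fraction $1/(2\eta)$ of the weight of the list. One scan of the list does this.
2. Apply (B) to the program with only the selected inequalities of (8). If it has no solution, stop. Otherwise we obtain integers $j_c$.
3. Call inequality $i$ of chain $c$ *suspect* if $h_i(j_c)$ is smaller than every selected right-hand side of that chain. Any real solution accompanying these integers can violate only suspect inequalities. If there are no suspects, the program is solvable and we stop. Otherwise, double their weights.

The suspects of each list form an interval of unselected inequalities. Hence a round multiplies the total weight by at most $1+1/(2\eta)$.

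Suppose the program has no solution. By (A), some set of at most $\eta$ inequalities (8) is incompatible with the constraints outside (8), and every completed round doubles one of them. After $t$ rounds,
$$2^{t/\eta}\le n\mu\exp\!\big(t/(2\eta)\big),$$
so $t<6\eta\ln(n\mu)$. If the process lasts longer, we may therefore declare the program solvable. Each call to (B) involves $2^{O(n)}$ polynomials in $n^{O(1)}$ variables, which gives the time bound.

To produce a solution, fix the integers one at a time, trying each value with this test. Then apply (C). $\square$

### 4.3 Main Theorem

It remains to show that the patterns miss no attainable deadline. This rests on two properties of economical plans, whose proofs are deferred to Section 4.4. The first holds for every $T\ge\mathrm{OPT}$.

**Statement 1.** *In an economical plan, tour lengths are nondecreasing along each chain, and at most $P$ tours have a length other than $s$ or $L$.*

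**Statement 2.** *Let $s<L$. In an economical plan, every chain that contains a full tour has an admissible number of tours, with at most one exception on each side of $O$.*

**Theorem 4.3.** *For $k$ identical drones, rational data and a rational deadline, one can find a plan meeting the deadline, or report that none exists, in $2^{n^{O(1)}}(m+k+\sigma)^{O(1)}$ bit operations.*

*Proof.* Solve the programs of all patterns. By Lemmas 4.1 and 4.2, it suffices to turn an economical plan into a solution of one of them.

By Statement 1, chain $c$ consists of $j_c$ tours of length at most $s$, then $p_c$ tours with lengths in $(s,L)$, then $f_c$ full tours, and $\sum p_c\le P$. Declare the middle tours and the central tour free.

Consider a drone with $q+1$ tours, none of them counted by $J$. Its free tours carry its whole deficit, which is at least $D$, and we make them a group. Every other drone has at most $q$ tours counted by $Y$. Hence (7) holds. The cuts of the plan satisfy all other constraints, so only the condition of Step 3 may fail.

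Take a noncentral chain $[a,b]$ with $f>0$ full tours that is not an exception in Statement 2. Its number of tours $M$ is admissible. Let $\beta_1\le\dots\le\beta_p$ be the lengths of its free tours, and let $f'\in[0,f]$ be the least integer with
$$\Phi_L^{f'}\circ\Phi_{\beta_p}\circ\dots\circ\Phi_{\beta_1}\circ\Phi_s^{M-p-f'}(a)\ge b.$$
Raising every $\beta_i$ to $L$ shows that $f^*(M)\le f'+p$. If $f^*(M)<f'$, we could raise the last $p$ copies of $s$ in the definition of $f^*(M)$ to $\beta_1,\dots,\beta_p$, contradicting the choice of $f'$. Thus $f^*(M)-p\le f'\le f^*(M)$, and $f'\in\mathcal F(a,b)$.

Replace $f$ by $f'$ and $j$ by $j'=M-p-f'$. Take the new cuts
$$z_0=\min\{b,\Phi_s^{j'}(a)\},\qquad z_i=\min\{b,\Phi_{\beta_i}(z_{i-1})\}.$$
When $p\ge1$, we have $g(z_0)\le\max\{s,g(a)\}\le\beta_1$. By induction, $[z_{i-1},z_i]$ has length at most $\beta_i$ and $g(z_i)\le\beta_i$. So (3)–(6) still hold. The change preserves $J+Y$ and does not increase $Y$, so (7) holds too. Treating every such chain in this way gives a pattern with a solution. $\square$

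### 4.4 Proofs of Statement 1 and Statement 2

Both statements follow from one principle: battery is better spent far from $O$ than near it.

**Lemma 4.4.** *Let $1\le u_0<u_1\le\dots\le u_r$ and $\ell_i=u_i+1/u_{i-1}$. Let $e_0=e_r=0$, and let $e_1,\dots,e_{r-1}\ge0$ be not all zero. Suppose that every $\beta_i=\ell_i+e_{i-1}-e_i$ is positive. Then $[u_0,u_r]$ can be covered by tours, some possibly empty, of lengths at most $\beta_1,\dots,\beta_r$ and of total length less than $\sum\ell_i$.*

*Proof.* Put $u_0'=u_0$ and $u_i'=\max\{u_{i-1}',u_i-e_i\}$. Then $\max\{1,u_i-e_i\}\le u_i'\le u_i$, and $u'_r=u_r$. If $u_i'=u_{i-1}'$, the $i$-th tour is empty. Otherwise it is $[u'_{i-1},u'_i]$, of length
$$\ell_i-e_i+\frac{u_{i-1}-u_{i-1}'}{u_{i-1}u_{i-1}'}\le\beta_i .$$
When $e_{i-1}>0$ we have $u_{i-1}>1$, so the $i$-th tour is strictly shorter than $\beta_i$. Finally, $\sum\beta_i=\sum\ell_i$. $\square$

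In particular, suppose that $t$ precedes $t'$ in a chain and $0<\delta<\ell(t)$. Take $e_i=\delta$ at the cuts between them and $e_i=0$ elsewhere. This shortens $t$ by at least $\delta$, lengthens $t'$ by at most $\delta$, lengthens no other tour, and reduces the total length. We call this *moving $\delta$ from $t$ to $t'$*.

For the rest of this section, fix an economical plan.

**Lemma 4.5.** *In each chain:*

* *(a) tour lengths are nondecreasing;*
* *(b) no drone has two partial tours;*
* *(c) a partial tour that is not the first tour of the chain belongs to a tight drone.*

*Proof.* For (a), if $t$ precedes a shorter tour $t'$, move $\ell(t)-\ell(t')$ from $t$ to $t'$ and exchange their owners. For (b), move a small amount from the first of the two tours to the second. For (c), if the owner is not tight, move a small amount to the tour from its predecessor. Each operation gives a shorter plan that meets $T$. $\square$

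**Lemma 4.6.** *Suppose that two tight drones both have partial tours in the same two chains, with deficits $x_1,x_2$ and $y_1,y_2$ respectively. If $x_1+x_2\ge y_1+y_2$, then $x_1+x_2>2(y_1+y_2)$.*

*Proof.* Suppose not, and number the chains so that $x_2\le x_1$. Then $x_2\le y_1+y_2$. Put $\delta=\min\{x_2,y_1\}$, and consider the target deficits
$$(x_1+\delta,\ x_2-\delta)\qquad\text{and}\qquad(y_1-\delta,\ y_2+\delta)$$
for the two drones. They lie in $[0,D]\subset[0,L)$. They preserve the sum for each drone and the sum in each chain.

If $\delta=y_1$, chain 1 has the target $x_1+y_1$, and chain 2 has the target $y_1+y_2\ge\max\{x_2,y_2\}$. If $\delta=x_2$, chain 2 has the target $x_2+y_2$, and chain 1 has the target $x_1+x_2\ge\max\{x_1,y_1\}$. In both cases, the larger deficit does not decrease in either chain, and it increases in at least one.

By Lemma 4.5(a), the earlier of the two tours in a chain has the larger deficit. In each chain, move the required increase from the earlier tour to the later one, and assign the two tours according to the targets. No load grows and the total length drops, a contradiction. $\square$

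**Proof of Statement 1.** The first assertion is Lemma 4.5(a). For the count, regard the central tour as a chain by itself, so that there are at most $N$ chains. Lemmas 4.5 and 4.6 hold vacuously for it.

By Lemma 4.5(c), the drones that are not tight have at most $N$ partial tours in total. If a tight drone has exactly one partial tour, that tour has length $s$.

Any other tight drone with partial tours has between $2$ and $N$ of them, in distinct chains. Associate with it the two chains holding its two largest deficits. The sum of these deficits lies in $[2D/N,D]$. If $r\ge2$ drones are associated with the same pair, Lemma 4.6 gives $D>2^{r-1}\cdot2D/N$. So every pair has at most $\log_2N$ drones. The number of tours with length other than $s$ or $L$ is therefore at most
$$N+N\binom N2\log_2N\le P.\qquad\square$$

From now on, let $s<L$. The *short run* of a chain consists of its tours of length at most $s$, excluding the first tour of the chain. By Lemma 4.5(c), each of these belongs to a tight drone. It therefore has length exactly $s$, and the other $q$ tours of its owner are full. A nonempty short run is *compressible* if its interval can be covered by fewer tours of length at most $L$.

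**Lemma 4.7.** *Suppose that a chain has a compressible short run. Let $[a,b]$ be another chain on the same side and nearer to $O$, with $f$ full tours. Then $fD<s-g(b)$.*

*Proof.* We first remove one tour from the run. Let $v_0<\dots<v_r$ be its cuts. Put $w_i=\varphi_L^i(v_0)$ and $d_i=v_{i+1}-w_i$. Then $d_0=s-g(v_0)>0$, and compressibility gives a least $K\in[1,r-1]$ with $d_K\le0$. For $1\le i\le K$,
$$d_i=\frac{d_{i-1}}{v_iw_{i-1}}-D\le d_{i-1}-D .$$
Hence $\delta=d_{K-1}/(v_Kw_{K-1})$ lies in $(0,D]$, and
$$E:=(K-1)D+\delta\le d_0\le s-g(b).$$
The cuts $w_0,\dots,w_{K-1},v_{K+1}$ replace the first $K+1$ tours of the run by $K-1$ full tours and one tour of length $s+\delta$. Their total length is $Ks+E$.

Suppose that $f\ge K$. We now add one tour to the nearer chain. Take $K$ consecutive full tours there, with cuts $u_0<\dots<u_K$, and append $u_{K+1}=u_K$. Apply Lemma 4.4 with $e_i=\min\{iD,E\}$ for $1\le i\le K$. The resulting length bounds are $s$ (taken $K-1$ times), $L-\delta$, and $g(u_K)+E\le s$. The total length is less than $KL+g(u_K)\le KL+s-E$.

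Altogether we have removed $K$ full tours and $K+1$ tours of length $s$, and the total length has dropped. The new tours have length bounds $L$ (taken $K-1$ times), $s$ (taken $K$ times), $s+\delta$ and $L-\delta$.

A full tour exists, so $q\ge1$, and the owner of any removed tour of length $s$ also owns a full tour. Drones can exchange full tours without changing their loads. We may thus assume that one drone lost both a tour of length $s$ and a full tour. Give it the tours with bounds $s+\delta$ and $L-\delta$, and replace the other removed tours one for one. The deadline is still met, a contradiction.

Therefore $fD\le(K-1)D<E\le s-g(b)$. $\square$

**Proof of Statement 2.** On each side of $O$, the exception is the farthest chain with a compressible short run, if there is one. Consider any other chain $[a,b]$. Suppose that it has $M$ tours, of which $f\ge1$ are full, $p\le P$ have length in $(s,L)$, and $r$ form the short run.

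Suppose first that the short run is not compressible. Its interval then needs $r$ tours, and the interval of the full tours needs $f$. In a cover of $[a,b]$ with disjoint interiors, at most one tour meets the interiors of both intervals. Thus $\nu_L\ge r+f-1$, and
$$\nu_L\le M\le1+r+p+f\le\nu_L+P+2 .$$

Otherwise the chain is nearer to $O$ than the exception, and Lemma 4.7 gives $D\le fD<s-g(b)$. Take $i\le f$ consecutive tours longer than $s$, and repeat their last cut. Lemma 4.4, with $e_h=hD$ for $1\le h\le i$, replaces them by $i+1$ tours of length at most $s$. Apply this to the $f$ full tours together, and to each of the $p$ middle tours separately. We obtain $\nu_s\le M+p+1$.

On the other hand, every tour of the chain except the first has length at least $s$. Monotonicity of $\Phi_s$ then gives $\nu_s\ge M-1$. So $M$ is admissible. $\square$

**Remark 2.** For one segment $[a,b]$ with $a\ge1$, no search is needed: $T$ can be met if and only if $\Phi_L^{kq}(\Phi_s^k(a))\ge b$. Indeed, by Lemma 4.5 an economical plan has at most $kq$ tours longer than $s$, and they come last. It has at most $k(q+1)$ tours in all. Conversely, each drone can fly one tour of length at most $s$ and $q$ of length at most $L$.

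## 5 The optimal makespan

Let $\mathbb K$ be the field generated over $\mathbb Q$ by the distances from $B$ to the $2n$ endpoints. It contains their $u$-coordinates and has degree at most $4^n$. In this section blocks are read from left to right, without reflection.

In a tidy plan, a *link* is a pair of partial tours $t,t'$ in one block that are separated only by $r\ge0$ full tours. We direct it from the owner of the left tour $t$ to the owner of $t'$; the two owners may coincide. If $t$ ends at $v$, then $t'$ begins at $v'=\varphi_L^r(v)$.

Use (2) with $\beta=L$, and put $\xi=\pi_rv-\pi_{r-1}>0$. We have $\pi_r>0$ because $L>2$. The identity $\pi_{r-1}^2-\pi_r\pi_{r-2}=1$ gives
$$v=\frac{\pi_{r-1}+\xi}{\pi_r},\qquad\frac1{v'}=\frac{\pi_{r-1}+1/\xi}{\pi_r}.\tag{9}$$
Give the link the weight $\omega=1/\pi_r$.

The left end of the first partial tour of a block lies in $\mathbb K$, since only full tours separate it from an endpoint. The same holds for the right end of the last one. By (1) and (9), drone $i$ has load
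$$\Lambda_i(\xi)=c_i+\sum_{e\text{ leaving }i}\omega_e\xi_e+\sum_{e\text{ entering }i}\frac{\omega_e}{\xi_e},\tag{10}$$
where $c_i\in\mathbb K$ is nonnegative and does not depend on $\xi$. With $E_{ij}$ denoting the matrix units, define
$$Q=\operatorname{diag}(c_1,\dots,c_k)+\sum_{e:\,i\to j}\omega_e(E_{ij}+E_{ji}).$$
This matrix depends only on the *type* of the plan: its blocks, the sequence of owners in each block, and which tours are full.

The links divide the drones into connected components. By the Perron–Frobenius theorem, there is a positive vector $y$ whose restriction to each component $C$ is an eigenvector for the largest eigenvalue $\lambda_C$ of the corresponding submatrix.

**Theorem 5.1.** *For every tidy optimal plan for $k$ identical drones, $\mathrm{OPT}$ is the largest eigenvalue of the symmetric matrix $Q\in\mathbb K^{k\times k}$. Moreover, some tidy optimal plan with at most $\mu$ tours has $\xi_e=y_j/y_i$ on every link $e:i\to j$.*

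*Proof.* Let $\lambda=\max_C\lambda_C$. Since $y_i^2\xi+y_j^2/\xi\ge2y_iy_j$, equation (10) gives
$$\sum_{i\in C}y_i^2\Lambda_i(\xi)\ge\sum_{i,j\in C}Q_{ij}y_iy_j=\lambda_C\sum_{i\in C}y_i^2 .$$
Hence $\mathrm{OPT}\ge\lambda$.

Put $\xi_e^*=y_j/y_i$ for each link $e:i\to j$. Then $\Lambda_i(\xi^*)=(Qy)_i/y_i\le\lambda$. Move the cuts according to $(1-\tau)\xi+\tau\xi^*$, keeping full tours full. For small $\tau>0$ this is still a plan, because all tours are nondegenerate and partial tours are shorter than $L$. By convexity of (10), its loads are at most $(1-\tau)\mathrm{OPT}+\tau\lambda$. Optimality forces $\mathrm{OPT}=\lambda$.

For the second claim, start from an economical optimal plan, which has at most $\mu$ tours, and increase $\tau$ towards $1$. The plan remains optimal. Full tours cannot degenerate, since $g<L$ on every block. So the motion can be interrupted only when a partial tour becomes full or degenerate. In that event, delete the degenerate tours and restart with the new type. Each restart reduces the number of partial tours, so eventually $\tau=1$ is reached. $\square$

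**Corollary 5.2.** *For identical drones and rational data, the minimal polynomial of $\mathrm{OPT}$ and an isolating interval can be computed in $2^{n^{O(1)}}(m+k+\sigma)^{O(1)}$ bit operations.*

*Proof.* By Theorem 5.1, $\mathrm{OPT}$ has degree at most $d=4^nk$. For a plan with at most $\mu$ tours, each entry of $Q$ is a sum of $O(\mu)$ rational or quadratic numbers of polynomial length. So there is a positive integer $A$ of polynomial length such that the entries of $AQ$ are algebraic integers. All their conjugates have modulus at most $2^{(\sigma+\mu)^{O(1)}}$.

The conjugates of $A\cdot\mathrm{OPT}$ are eigenvalues of conjugates of $AQ$, and obey a bound of the same form. The minimal polynomial of $\mathrm{OPT}$ therefore has coefficients of at most $l=4^n(\sigma+\mu)^{O(1)}$ bits.

The algorithm of Kannan, Lenstra and Lovász [11] recovers such a polynomial from $O(d^2+dl)$ correct bits of a root, in time polynomial in $d$ and $l$. Precision of the same order isolates the root. Bisection with Theorem 4.3 supplies these bits. $\square$

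**Corollary 5.3.** *For identical drones and rational data, $\mathrm{OPT}$ is expressible by radicals if $k\le4$, and by square roots if $k\le2$. For $k=5$ it need not be expressible by radicals, even when $n=1$.*

*Proof.* The field $\mathbb K$ is generated by square roots, and $\mathrm{OPT}$ has degree at most $k$ over it. This proves the first sentence.

For $k=5$, take $L=13$ and the segment $-4/3\le x\le99/20$, which is $[1/3,10]$ in the coordinate $u$. Here $m=1$, so each drone of an economical optimal plan flies at most once. Thus $\mathrm{OPT}$ is the least $T$ with $\Phi_T^5(1/3)\ge10$. It exceeds $g(10)$ and satisfies $\varphi_T^5(1/3)=10$. By (2), it is a root of
$$T^5-13T^4+26T^3+39T^2-57T-13 .$$
This polynomial is irreducible modulo $2$. Modulo $7$, its irreducible factors are $T^2-3T-1$ and $T^3-3T^2-3T+6$. By Dedekind's theorem, its Galois group contains a $5$-cycle and an element whose cube is a transposition. The group is therefore $S_5$. $\square$

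Although optimal cuts may be irrational, optimal plans have short descriptions for any number of segments.

**Corollary 5.4.** *Consider rational instances with identical drones, rational distances from $B$ to the endpoints, and $m+k$ polynomially bounded in the input length. Deciding whether a deadline $T$ can be met is in NP.*

*Proof.* The certificate is the type of the plan in the second part of Theorem 5.1. The verifier builds the rational matrix $Q$. For each component $C$, it computes $\lambda_C$ and the eigenvector in the field $\mathbb Q(\lambda_C)$, which has degree at most $k$. It then recovers the cuts from (9) and (2).

Both ends of any tour lie in one of these fields, since all links incident with a drone belong to the same component. So the order of the cuts, the bounds $\ell(t)\le L$ and the inequalities $\lambda_C\le T$ can be checked in polynomial time. $\square$

## 6 NP-Hardness for unequal ranges

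Section 4 repeatedly exchanges tours between drones. If each drone has its own range, this is no longer possible, and the ranges can encode a partition problem without any gaps.

**Theorem 6.1.** *If the input lists a rational range for each drone, deciding whether a deadline can be met is NP-hard even for one segment.*

*Proof.* We reduce from Partition [10]: given $h$ positive integers with sum $S$, can they be split into two sets of equal sum?

*The instance.* Let $z_0=z_1=1$, $z_{i+1}=3z_i-z_{i-1}$ and $u_i=z_{i+1}/z_i$. The tours $[u_{i-1},u_i]$ have length $3$, and $g(u_i)=3-1/(z_iz_{i+1})$. Also $2\le u_i<3$ for $i\ge1$.

Let $r_0$ be least with $z_{r_0}^2\ge8hS^2$, and put $r=r_0+h$. Let $x_1,\dots,x_r$ be $r_0$ zeros followed by the given integers. Put $c_i=3Si-c$, with $c$ chosen so that $\sum_{i=1}^rz_i^2c_i=0$. The *$i$-th pair* consists of the two numbers $\gamma=c_i\pm x_i/z_i^2$. Every member of a later pair exceeds every member of an earlier pair by at least $1$. Define
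$$C_i=\sum_{j\ge i}z_j^2c_j,\qquad\theta=\frac14+\sum_{i=1}^r\frac{C_i^2}{z_iz_{i-1}},\qquad H=\theta+rz_r^2\max|\gamma|,$$
$$\rho=\frac1{8rH},\qquad\varepsilon=\frac{\rho^3}{10},\qquad b=u_r-\frac{\theta\varepsilon^2}{z_r^2}.$$
The instance has the segment $[1/b,b]$, the deadline $7/2$, and $2r$ drones with ranges $3+\varepsilon\gamma$. All data, including the $x$-coordinates $\pm(b-1/b)/2$, are rational and of polynomial length.

*Arrangements.* Since $\varepsilon|\gamma|\le1/(8z_r^2)$, all ranges lie between $g(b)$ and $7/2$. Two tours have total length at least $4$, so each drone flies at most once. Any solution can thus be written as $2r$ consecutive tours, with degenerate tours for idle drones.

An *arrangement* assigns the numbers $\gamma$ to the $r$ right and the $r$ left positions, each side being numbered outwards. On one side, let $\gamma_1,\dots,\gamma_r$ be the assigned numbers, and cover as much as possible from the outer end:
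$$y_r=b,\qquad y_{i-1}=\frac1{3+\varepsilon\gamma_i-y_i}.$$
Let $y_0^+$ and $y_0^-$ be the results on the two sides, the left one in mirror coordinates. By monotonicity, the deadline can be met if and only if $\Psi:=y_0^+y_0^--1\le0$ for some arrangement.

*Expansion.* Put $e_i=z_i^2(y_i-u_i)$. Then $e_r=-\theta\varepsilon^2$, $y_0=1+e_0$, and
$$e_{i-1}=\frac{W_i}{1-W_i/(z_iz_{i-1})},\qquad W_i=e_i-\varepsilon z_i^2\gamma_i.$$
With $S_i=\sum_{j\ge i}z_j^2\gamma_j$, it follows that
$$e_0=-S_1\varepsilon+\Big(\sum_{i=1}^r\frac{S_i^2}{z_iz_{i-1}}-\theta\Big)\varepsilon^2+\cdots.\tag{11}$$

To bound the remainder, regard $\varepsilon$ for a moment as a complex variable with $|\varepsilon|\le\rho$. The initial value and the additive terms of the recursion have total modulus at most $H\rho=1/(8r)$. Inductively $|W_i|\le1/(4r)$, since the divisions together enlarge moduli by a factor of at most $(1-1/(4r))^{-r}\le4/3$. So $|e_0|\le1/4$, and $\Psi$ is analytic with $|\Psi|<1$ on this disc.

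By Cauchy's estimate, the coefficient of $\varepsilon^j$ in $\Psi$ has modulus at most $\rho^{-j}$. At our value of $\varepsilon$, the terms of order at least two total less than $\varepsilon$ in modulus. Those of order at least three total at most $\varepsilon^2/5$.

*First order.* The coefficient of $\varepsilon$ in $\Psi$ is $-(S_1^++S_1^-)$. By the rearrangement inequality, $S_1^++S_1^-$ is largest when, for each $i$, pair $i$ occupies the two positions $i$. Its value is then $0$. Any other arrangement has an inversion whose removal gains at least $1$. For such an arrangement the coefficient is at least $1$, so $\Psi>0$.

*Second order.* The remaining arrangements correspond to choices of signs. For them, $S_i^\pm=C_i\pm X_i$, where $X_i$ is the signed sum of $x_i,\dots,x_r$, and $C_1=0$. By (11), the coefficient of $\varepsilon^2$ in $\Psi=e_0^++e_0^-+e_0^+e_0^-$ is
$$X_1^2+2\sum_{i=2}^r\frac{X_i^2}{z_iz_{i-1}}-\frac12 .$$
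If $X_1\ne0$, this is at least $1/2$, and $\Psi>0$. If $X_1=0$, then $X_i=0$ for $i\le r_0$. The coefficient is then at most $2hS^2/z_{r_0}^2-1/2\le-1/4$, and $\Psi<0$.

Hence the deadline can be met exactly when the Partition instance has a solution. $\square$

## 7 Conclusions and future research

For identical drones, the number of segments is the only obstacle to an exact solution in time polynomial in the input length and the numbers of tours and drones. Almost all tours of an economical plan have one of two lengths. The optimal makespan is an eigenvalue, and the cuts of an optimal plan can be read from eigenvectors. With unequal ranges, one segment is already NP-hard.

The general algorithm is a complexity result and has not been implemented. Its dependence on $n$ is large, and we do not know whether a factor $2^{O(n)}$ is possible, or how far the bound $O(n^3\log n)$ in Statement 1 can be lowered. It also remains open whether Corollary 5.4 holds for irrational distances, and whether the problem stays tractable when both the number of segments and the number of distinct ranges are fixed.
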